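# A Sharp Comparison Principle for Networked Motion Observers on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cooperative estimation of moving targets in a matrix Lie group, over directed networks with time-varying gains and bounded delays. The observers are coupled through an operator monotone function of the relative state. This class contains the matrix logarithm and the orientation law of the networked visual motion observer.

Suppose that the targets, the initial estimates and their inverses have symmetric parts at least $mI$, where $0<m<1$. For rotations, this means angles at most $\arccos m$. We prove that for every $p>1/m$, the $p$-th power of the distance between two solutions is dominated by the scalar linear observer on the same network, with a constant depending only on $m$ and $p$. The threshold is exact for the class: the statement fails for $p\le 1/m$, already for planar rotations.

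We then let the targets travel through the group, with the same condition holding in a moving frame. If their speed is small relative to the lag and the delays of the network, we determine the worst-case ultimate error from the moving average, up to factors depending only on $m$ and the matrix size. It is the static averaging error of the linear observer plus the speed times its lag.

## I. Introduction

The cameras of a visual sensor network estimate orientations, poses, similarity transformations and homographies. These quantities belong to matrix groups, they change with time, and different cameras obtain different values of them. A cooperative estimator therefore has to average and to track on a nonlinear space.

Hatanaka and Fujita [1] proposed the networked visual motion observer for this task, combining the visual feedback of [2] with the synchronization law of [3]. On a fixed, balanced and strongly connected digraph, they bounded the ultimate distance from the estimates to the average pose. For moving targets, their bound always exceeds the error of cameras that know their own targets and do not communicate. It also assumes that the estimates remain within the angle $\pi/2$ of the average. They argued informally that limited communication forces a trade-off between averaging and tracking.

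In a vector space, such questions belong to the well-developed theory of dynamic average consensus [4]. That theory applies to rotations if one averages matrix entries and projects afterwards [5], but the exchanged variables then leave the group. For algorithms on the manifold itself, synchronization has been proved under curvature and convexity conditions [6], [7]. The algorithm of [8] seeks the Riemannian mean on groups with a bi-invariant metric; its convergence is proved there in the Euclidean case, and tracking is reported empirically. Dynamic regret bounds are known on Hadamard manifolds [9]. However, $SE(3)$ and most other noncompact groups have no bi-invariant Riemannian metric [10].

The underlying question is whether a network on a group performs as well as the linear network *with the same gains*. It does not suffice to rewrite the dynamics as a linear protocol with state-dependent gains. Changing each gain by a bounded factor can change the influence of a target by a factor exponential in the number of cameras.

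In this paper, we answer the question on the region singled out in [1], where the matrices are positive definite without being symmetric. We first prove a comparison principle (Theorem 1). On each compact part of that region, a power of the distance between two solutions is dominated by a solution of the scalar linear observer. The constant is independent of the group, the matrix size, the number of cameras, the gains, the delays and time. We find the exact range of powers for which this holds for all operator monotone couplings, and show that other analytic couplings do not even preserve positive definiteness (Theorem 2).

We next evaluate averaging and tracking together (Theorem 3). For targets that stay in such a compact part of a moving frame and move slowly enough, two indices of the linear observer determine the worst-case error from above and below. For constant gains and one target per camera, it follows that link delays $\tau$ and target speed $\bar v$ force an error of order $\sqrt{\bar v\tau}$. This makes the trade-off of [1] precise.

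Several ideas come from earlier work. Jointly convex functions comparable to a power of the distance were constructed on spherical caps by Kendall [11], following Jäger and Kaul [12]; see [13] for affine manifolds. The reduction of operator monotone functions to harmonic means is due to Kubo and Ando [14], and was carried over to nonsymmetric matrices in [15]. The associated barycenter equations and the analytic continuation of operator means are studied in [16], [17], and nonexpansiveness of Riccati equations is classical [18]. Proving a sharp inequality through a special concave function is Burkholder's method [19]. Our new ingredient is an explicit storage function, valid down to the optimal exponent, which is both convex and invariant under matrix inversion.

Section II describes the network, and Section III introduces the observer. Section IV presents the comparison principle. Section V analyzes averaging and tracking, Section VI discusses the gains, and Section VII concludes. The proofs are collected in the appendices.

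We close with notation. Matrices are real and of size $d\times d$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. As in [1], a matrix $Z$ is *positive definite* if $y^\top Zy>0$ for all $y\ne0$. The set of these matrices is $\mathcal P$. Differential equations and inequalities hold almost everywhere.

## II. Preparation for Networked Estimation

### A. Target States

For $m\in(0,1)$, define

$$
\mathcal K_m:=\{Z \mid y^\top Zy\ge m\max(\|y\|^2,\|Zy\|^2)\ \ \forall y\in\mathbb R^d\}. \tag{1}
$$

Equivalently, both $Z$ and $Z^{-1}$ have symmetric part at least $mI$. From these two descriptions, $\mathcal K_m$ is compact, convex, and closed under inversion and transposition, and its elements have norm at most $1/m$. It lies in the interior of $\mathcal K_{m'}$ for $m'<m$. Every compact subset of $\mathcal P$ lies in some $\mathcal K_m$.

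A rotation belongs to $\mathcal K_m$ exactly when all its rotation angles are at most $\arccos m$. A bounded set of poses in $SE(3)$ with angles at most $r<\pi/2$ lies in $\mathcal K_m$ for any given $m<\cos r$, once the unit of length is large enough.

Throughout, $G$ is a closed subgroup of $GL(d)$ with Lie algebra $\mathfrak g\neq\{0\}$. We denote by $\mathcal P_G$ the connected component of $I$ in $G\cap\mathcal P$.

### B. Measurement and Communication

Let $\mathcal V$ be a finite set of cameras and $\mathcal O$ a finite set of targets. Camera $i$ uses the state of $j\in\mathcal V\cup\mathcal O$ with gain $a_{ij}(t)$ and delay $\tau_{ij}(t)$. A zero gain represents a missing link or an occluded target. As in the analysis of [1], the state of a visible target is taken to be recoverable from the image, and all states are expressed in a common frame.

**Assumption 1.** The gains are nonnegative, measurable and locally bounded. The delays are measurable, with values in a bounded interval $[0,\bar\tau]$.

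This assumption is in force throughout. It requires neither balance nor connectivity.

A *signal* is a family $u=(u_j)_{j\in\mathcal V\cup\mathcal O}$ of continuous functions on $[-\bar\tau,\infty)$ whose camera components are locally absolutely continuous for $t\ge0$. Its *data* are its target components, together with its camera components on $[-\bar\tau,0]$. In the equation of camera $i$, we write $u_j^\tau$ for $u_j(t-\tau_{ij}(t))$.

### C. Linear Observer

For a scalar or matrix signal, let

$$
(\mathcal Lu)_i:=\dot u_i-\sum_{j\in\mathcal V\cup\mathcal O}a_{ij}(u_j^\tau-u_i),\qquad i\in\mathcal V. \tag{2}
$$

We call $\mathcal Lx=0$ the *linear observer*. It has a unique solution for any data, and it obeys the maximum principle.

**Fact 1.** Let $u$ be a scalar signal with $\mathcal Lu\ge0$ on $[t_0,t_1]$. If $u\ge0$ on $[t_0-\bar\tau,t_0]$ and its target components remain nonnegative until $t_1$, then $u\ge0$ on $[t_0,t_1]$.

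Indeed, an integrating factor bounds the running maximum of the negative parts by a constant times its own integral, and Gronwall's inequality applies.

## III. Networked Motion Observer

### A. Coupling Functions

**Definition 1.** A *coupling* is a holomorphic function $f$ on $\mathbb C\setminus(-\infty,0]$ which is real on $(0,\infty)$ and satisfies $f(1)=0$ and $f'(1)=1$. It is *operator monotone* if $\operatorname{Im}f(z)\ge0$ whenever $\operatorname{Im}z>0$. It is *adapted* to $G$ if $f(Z)\in\mathfrak g$ for all $Z\in G$ near $I$.

The following couplings are operator monotone. The second column is the feedback produced by a rotation error of angle $\theta$.

| $f(z)$ | Feedback | Law |
|---|---|---|
| $(z-z^{-1})/2$ | $\sin\theta$ | passivity-based [1], [3] |
| $\log z$ | $\theta$ | geodesic [6] |
| $z^{1/2}-z^{-1/2}$ | $2\sin(\theta/2)$ | quaternion |
| $2(z-1)/(z+1)$ | $2\tan(\theta/2)$ | Rodrigues |
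| $4(z^{1/2}-1)/(z^{1/2}+1)$ | $4\tan(\theta/4)$ | modified Rodrigues |

The logarithm is adapted to every $G$. All five satisfy $f(1/z)=-f(z)$, and are therefore adapted to the groups of rotations and of rigid motions.

**Fact 2** [20, Section V.4]. For every operator monotone coupling, there is a probability measure $\mu$ on $[0,1]$ such that

$$
f(z)=\int_0^1\frac{z-1}{s+(1-s)z}\,d\mu(s). \tag{3}
$$

This is the usual Loewner representation, with the pole $-\lambda$ parametrized by $s=\lambda/(1+\lambda)$ and the linear term placed at $s=1$.

### B. The Observer

Let $Z_l$, $l\in\mathcal O$, be the target states. The estimates evolve according to

$$
\dot Z_i=\sum_{j\in\mathcal V\cup\mathcal O}a_{ij}F(Z_i,Z_j^\tau),\qquad F(Z,W):=Zf(Z^{-1}W),\qquad i\in\mathcal V. \tag{4}
$$

The map $F$ is defined on $\mathcal P\times\mathcal P$, since $W+\lambda Z$ is invertible there for all $\lambda\ge0$. It satisfies $F(AZ,AW)=AF(Z,W)$, so (4) does not depend on the world frame.

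For $G=SO(3)$ and $f(z)=(z-z^{-1})/2$, give each camera its own target with gain $k_e$, give each link the gain $k_s$, and remove the delays. Then (4) is the orientation part of the observer of [1]. Its position part is already of the form $\mathcal Lx=0$.

For an operator monotone coupling, (3) gives

$$
F=\int_0^1F_s\,d\mu(s),\qquad F_s(Z,W):=(W-Z)A_s^{-1}Z,\qquad A_s:=sZ+(1-s)W. \tag{5}
$$

Since $A_s+s(W-Z)=W$, we have

$$
Z+sF_s(Z,W)=\big((1-s)Z^{-1}+sW^{-1}\big)^{-1}. \tag{6}
$$

If $Z,W\in\mathcal K_m$, then $A_s\in\mathcal K_m$. Hence $F$ is bounded and Lipschitz on $\mathcal K_m\times\mathcal K_m$, with constants depending only on $m$. Substituting $Z=A_s-(1-s)(W-Z)$ for the last factor of $F_s$ also gives

$$
\|F(Z,W)-(W-Z)\|\le\|W-Z\|^2/m. \tag{7}
$$

**Lemma 1.** Let $f$ be operator monotone. For data in $\mathcal K_m$, equation (4) has a unique solution for all $t\ge0$, and it stays in $\mathcal K_m$. If in addition $f$ is adapted to $G$ and the data lie in $\mathcal P_G$, the solution stays in $\mathcal P_G$.

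*Proof.* See Appendix A.

## IV. Comparison Analysis

### A. Auxiliary Results

Identity (6) expresses the observer through convex combinations and inversions. We therefore seek a measure of the distance between two estimates that respects both operations. It is built from a function of one complex variable.

**Lemma 2.** Let $p>1$, $q:=p/(p-1)$ and

$$
\Lambda:=\{\zeta\in\mathbb C\mid p\operatorname{Re}\zeta>\max(1,|\zeta|^2)\}.
$$

There is a concave function $b$ on $\Lambda$ such that

$$
b(\zeta)=b(\bar\zeta)=|\zeta|^{2q}\,b(1/\bar\zeta). \tag{8}
$$

Moreover, $b(\zeta)\le\operatorname{Re}\zeta-1/p$ on $\Lambda$, and $b(\zeta)\ge(\operatorname{Re}\zeta-1/p)/2$ when $|\zeta|\le1$.

*Proof.* See Appendix B.

**Lemma 3.** Let $p>1/m$ and

$$
K:=\frac{2p}{m(mp-1)}. \tag{9}
$$

There is a finite convex function $V$ on a convex neighborhood of $\mathcal K_m\times\mathcal K_m$ such that, for all $Z,\tilde Z\in\mathcal K_m$,

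$$
V(Z^{-1},\tilde Z^{-1})=V(Z,\tilde Z),\qquad \|Z-\tilde Z\|^p\le V(Z,\tilde Z)\le K^p\|Z-\tilde Z\|^p. \tag{10}
$$

*Proof.* See Appendix C.

### B. Comparison Principle

The function $V$ serves as an incremental storage function for every network and every operator monotone coupling. This yields our main result.

**Theorem 1.** Let $f$ be an operator monotone coupling, $m\in(0,1)$ and $p>1/m$. Let $Z$ and $\tilde Z$ solve (4) with the same gains and delays, each with data in $\mathcal K_m$. Let $x$ solve the scalar linear observer $\mathcal Lx=0$ with data $\|Z_j-\tilde Z_j\|^p$. Then, with $K$ given by (9),

$$
\|Z_i(t)-\tilde Z_i(t)\|\le K\,x_i(t)^{1/p}\qquad\forall i\in\mathcal V,\ t\ge0. \tag{11}
$$

*Proof.* See Appendix D.

The two solutions may have different targets, and these may move arbitrarily fast within $\mathcal K_m$.

If the targets agree, the observer forgets its initial estimates whenever the linear observer does. Suppose, for example, that there are no delays and each camera has total target gain at least $k_e$. Then $x_i(t)\le e^{-k_et}\max_jx_j(0)$. The two solutions thus approach each other at every rate below $mk_e$, whatever the communication graph does.

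The theorem also limits the effect of misdetections. If some targets are replaced by arbitrary values in $\mathcal K_m$, and their total weight in a linear estimate is $w$, the nonlinear estimate changes by at most $(2K/m)w^{1/p}$.

### C. Sharpness

**Theorem 2.**

(i) Let $m\in(0,1)$, $0<p\le1/m$, $d\ge2$ and $f(z)=(z-z^{-1})/2$. No finite constant $K$ makes (11) true for all data in $SO(d)\cap\mathcal K_m$, even for one camera, two targets, constant gains and no delay.

(ii) If a coupling is not operator monotone, then for $d=2$, one camera and one static target, some solution with data in $\mathcal P$ leaves $\mathcal P$.

*Proof.* See Appendix E.

For the observer of [1], extended to the networks of Section II, the comparison principle on the ball of radius $r<\pi/2$ in $SO(3)$ therefore holds exactly when $p>1/\cos r$. Passing from planar rotations to arbitrary matrices does not raise this threshold. Individual couplings may admit smaller exponents, as the linear coupling $f(z)=z-1$ does.

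## V. Averaging and Tracking Performance Analysis

From now on, $f$ is operator monotone and adapted to $G$. We fix weights $\nu_l\ge0$, $l\in\mathcal O$, with sum one.

### A. Description of the Moving Average

**Lemma 4.** For $Q_l\in\mathcal K_m$, the equation

$$
\sum_{l\in\mathcal O}\nu_l\,f(Z^{-1}Q_l)=0 \tag{12}
$$

has exactly one solution $\mathcal M(Q)$ in $\mathcal P$. It lies in $\mathcal K_m$, and in $\mathcal P_G$ if all $Q_l$ do. For two such families and $p>1/m$,

$$
\|\mathcal M(Q)-\mathcal M(\tilde Q)\|\le K\max_l\|Q_l-\tilde Q_l\|.
$$

For rotations and $f(z)=(z-z^{-1})/2$, it is the orthogonal polar factor of $\sum_l\nu_lQ_l$.

*Proof.* See Appendix F.

The last case is the Euclidean mean [21] used in [1]. For $f=\log$, (12) defines the bi-invariant mean of [10].

The targets may now travel arbitrarily far, provided that they stay together.

**Assumption 2.** There is a curve $\Gamma:[-\bar\tau,\infty)\to G$ with the following properties.

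(i) The curve and the targets are locally absolutely continuous, with $\|\Gamma^{-1}\dot\Gamma\|\le\bar v$ and $\|Z_l^{-1}\dot Z_l\|\le\bar v$ for all $l\in\mathcal O$.

(ii) The data of $(\Gamma^{-1}Z_j)_j$ lie in $\mathcal K_m\cap\mathcal P_G$.

The cameras need not know $\Gamma$, which may be one of the targets. Nothing is assumed about the estimates after time zero. The moving average is

$$
Z^*(t):=\Gamma(t)\,\mathcal M\big((\Gamma(t)^{-1}Z_l(t))_{l\in\mathcal O}\big).
$$

It does not depend on the choice of $\Gamma$. Indeed, the matrices $A$ with $AZ_l\in\mathcal P$ for all $l$ form an open convex set. On it, $A^{-1}\mathcal M((AZ_l)_l)$ is locally constant by the uniqueness in Lemma 4.

### B. Definition of Performance

**Definition 2.** For given $m$ and $\bar v$, the *worst-case ultimate error* is

$$
\mathcal E:=\sup\ \limsup_{t\to\infty}\ \max_{i\in\mathcal V}\|Z^*(t)^{-1}Z_i(t)-I\|,
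$$

where the supremum is over all data satisfying Assumption 2.

We compare $\mathcal E$ with the step and ramp responses of the linear observer. Let $w_{il}(t)$ be its $i$-th estimate when target $l$ equals one and all other data vanish. The *averaging error* is

$$
\varepsilon:=\limsup_{t\to\infty}\varepsilon(t),\qquad \varepsilon(t):=\max_{i\in\mathcal V}\sum_{l\in\mathcal O}|w_{il}(t)-\nu_l|.
$$

Let $t-\ell_i(t)$ be its $i$-th estimate when all data equal $t$. The signal $\ell$ has zero data and satisfies

$$
(\mathcal L\ell)_i=1+\sum_ja_{ij}\tau_{ij}, \tag{13}
$$

so $\ell\ge0$. The *ultimate lag* and the *maximal lag* are

$$
T:=\limsup_{t\to\infty}\max_i\ell_i(t),\qquad \bar T:=\sup_{t\ge0}\max_i\ell_i(t).
$$

### C. Averaging and Tracking Performance

**Theorem 3.** There are constants $c_0,c_1,c_2>0$, depending only on $m$ and $d$, with the following property. Let $f$ be operator monotone and adapted to $G$. Suppose that $\bar T<\infty$ and

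$$
\bar v(\bar T+\bar\tau)\le c_0. \tag{14}
$$

Then, under Assumption 2, the solution of (4) exists in $G$ for all $t\ge0$, and $\Gamma^{-1}Z_i$ stays in $\mathcal K_{m/2}$. Moreover,

$$
c_1(\varepsilon+\bar vT)\le\mathcal E\le c_2(\varepsilon+\bar vT). \tag{15}
$$

*Proof.* See Appendix G.

Within (14), the nonlinearity thus costs only a constant factor. It produces no error floor, and the factor does not grow with the network. The effects of switching, occlusion and delay can all be read from the scalar linear observer. Some speed restriction is needed, since a single camera with the $\sin\theta$ law cannot turn faster than its gain.

## VI. Gain Selection

In this section, there are $n\ge2$ cameras, each seeing only its own target, and $\nu_l=1/n$.

Consider first the network of [1]: a fixed, balanced and strongly connected digraph, with target gain $k_e$ and link gain $k_s$. Let $L$ be its Laplacian and $\delta$ its largest in-degree. The quantity

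$$
\Theta:=\int_0^\infty\max_i\sum_j\big|(e^{-Lt})_{ij}-1/n\big|\,dt
$$

is finite and measures the mixing time of the graph.

**Corollary 1.** Let every link of this network have delay $\tau=\bar\tau\ge0$, and let the measurements have none. Put $T_0:=(1+k_s\delta\tau)/k_e$. If $\bar v(T_0+\tau)\le c_0$, then

$$
\mathcal E\le c_2\Big(\Theta\frac{k_e}{k_s}+\bar v\,\frac{1+k_s\delta\tau}{k_e}\Big).
$$

*Proof.* See Appendix H.

Without delay, the error from the moving average tends to zero as $k_e$ and $k_s/k_e$ grow. This justifies the gain rule recommended in [1]. With $\bar v\tau>0$ sufficiently small, the choice $k_s=1/(\delta\tau)$ and $k_e=\sqrt{\bar v/(\Theta\delta\tau)}$ gives

$$
\mathcal E\le3c_2\sqrt{\Theta\delta\,\bar v\tau}.
$$

Within (14), no constant gains improve this order in $\bar v\tau$.

**Corollary 2.** Consider any constant gains and delays such that every link between cameras has delay at least $\tau$. If $\bar T<\infty$ and (14) holds, then

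$$
\mathcal E\ge c_1\min\{1/2,\sqrt{\bar v\tau}\}.
$$

*Proof.* See Appendix H.

This trade-off is not caused by instability, since Theorem 1 holds for all gains and bounded delays. Accurate averaging requires a measurement to cross many links, and each crossing makes it older.

## VII. Conclusions

We have shown that networked observers with operator monotone coupling are dominated, on $\mathcal K_m$, by the linear observer on the same network. The exponents valid for the whole class are exactly $p>1/m$. For targets that stay together and satisfy the speed bound (14), this determines the combined averaging and tracking error up to constants on every closed matrix group.

The results do not describe initial estimates outside the positive definite region. The constants in Theorem 3 have not been optimized, and Corollary 2 does not cover estimators with additional internal states.

## Appendix A: Proof of Lemma 1

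Since $F$ is Lipschitz on $\mathcal K_{m/2}\times\mathcal K_{m/2}$, Picard iteration gives a unique solution as long as it remains in the interior of $\mathcal K_{m/2}$.

Let $\Pi$ be the Frobenius projection onto $\mathcal K_m$, and put $\rho(Z):=\|Z-\Pi Z\|_F$. By (6), the matrix $\Pi Z+sF_s(\Pi Z,\Pi W)$ belongs to $\mathcal K_m$. Hence

$$
\langle Z-\Pi Z,F_s(\Pi Z,\Pi W)\rangle\le0
$$

for $s>0$, and by continuity for $s=0$. Integrating in $s$ and using the Lipschitz bound, we obtain

$$
\frac{d}{dt}\rho(Z_i)^2\le C\sum_ja_{ij}\,\rho(Z_i)\big(\rho(Z_i)+\rho(Z_j^\tau)\big)
$$

for some constant $C$. Gronwall's inequality for the running maximum of the $\rho(Z_i)^2$ shows that they vanish. The solution therefore stays in $\mathcal K_m$ and is global.

Now let $f$ be adapted to $G$. The map $(Z,W)\mapsto f(Z^{-1}W)$ modulo $\mathfrak g$ is real analytic on the connected manifold $\mathcal P_G\times\mathcal P_G$. It vanishes near $(I,I)$, hence everywhere. Thus (4) is tangent to the closed submanifold $G$, and uniqueness gives the last claim. ∎

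## Appendix B: Proof of Lemma 2

Write $c:=1/p=\cos\vartheta$ with $\vartheta\in(0,\pi/2)$, and put

$$
\omega:=e^{\mathrm i\vartheta},\qquad \iota(\zeta):=1/\bar\zeta,\qquad \kappa:=2q-1=\frac{1+c}{1-c}=\cot^2\frac\vartheta2 .
$$

The set $\Lambda$ is an open convex lens with corners $\omega$ and $\bar\omega$, and $\iota$ maps it onto itself.

*Construction.* Let

$$
\Lambda_1:=\{\zeta\in\Lambda\mid|\operatorname{Im}\zeta|\le\sqrt\kappa\,(1-\operatorname{Re}\zeta)\}.
$$

This is the part of $\Lambda$ in the triangle with vertices $1,\omega,\bar\omega$. Let $\Sigma$ be the smaller closed segment cut from the unit disk by the chord $[1,\omega]$, with the point $\omega$ removed. Put $\Lambda_2:=\iota(\Lambda_1)$ and $\Lambda_3:=\Sigma\cup\iota(\Sigma)$. The sets $\Lambda_1$, $\Lambda_2$, $\Lambda_3$ and the complex conjugate of $\Lambda_3$ cover $\Lambda$. They overlap only along the chords $[1,\omega]$ and $[1,\bar\omega]$ and their images under $\iota$, which are circular arcs.

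For $\zeta\in\Lambda_3$, let $\alpha(\zeta)$ be the angle at $\omega$ of the triangle $(0,\omega,\zeta)$. On $\Sigma$ we have $\alpha_0\le\alpha\le\pi/2$, where $\alpha_0:=(\pi-\vartheta)/2$ is the value on the chord. For $\zeta\in\Sigma$, similar triangles show that $\alpha(\iota\zeta)$ is the angle at $\zeta$ of $(0,\omega,\zeta)$. Since $|\zeta|\le1$, this angle lies between $\alpha(\zeta)$ and $\pi-\alpha(\zeta)$. Therefore

$$
|\alpha-\pi/2|\le\vartheta/2\quad\text{on }\Lambda_3. \tag{16}
$$

Define

$$
b(\zeta):=\begin{cases}
\operatorname{Re}\zeta-c,&\zeta\in\Lambda_1,\\[2pt]
|\zeta|^{\kappa-1}\big(\operatorname{Re}\zeta-c|\zeta|^2\big),&\zeta\in\Lambda_2,\\[2pt]
\sin(\vartheta/2)\,|\zeta-\omega|\,\big(\sin\alpha/\sin\alpha_0\big)^{\kappa},&\zeta\in\Lambda_3,
\end{cases} \tag{17}
$$

and extend it by $b(\bar\zeta)=b(\zeta)$.

*Symmetry.* The transformation $g\mapsto|\zeta|^{2q}\,g\circ\iota$ exchanges the first two formulas. It also fixes the third. To see this, note that $\iota$ multiplies $|\zeta-\omega|$ by $|\zeta|^{-1}$. It multiplies $|\zeta-\omega|\sin\alpha$, the distance from $\zeta$ to the line $\mathbb R\omega$, by $|\zeta|^{-2}$. It therefore multiplies the third formula by $|\zeta|^{-2\kappa+(\kappa-1)}=|\zeta|^{-2q}$.

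*Matching.* In the polar coordinates $(|\zeta-\omega|,\alpha)$ about $\omega$, the first formula is

$$
\operatorname{Re}\zeta-c=|\zeta-\omega|\sin(\alpha+\vartheta-\pi/2). \tag{18}
$$

At $\alpha=\alpha_0$, the first and third formulas both equal $|\zeta-\omega|\sin(\vartheta/2)$. Their logarithmic derivatives in $\alpha$ are $\cot(\vartheta/2)$ and $\kappa\tan(\vartheta/2)$, which coincide. They thus agree to first order along the chord. By the symmetry, the second and third formulas agree to first order along the arc. Consequently $b$ is well defined, is of class $C^1$, and satisfies (8).

*Concavity.* On $\Lambda_1$, the function is affine.

On $\Lambda_2$, write $\zeta=re^{\mathrm i\theta}$, so that $b=r^\kappa\cos\theta-cr^{\kappa+1}$. Since $c(\kappa+1)=\kappa-1$, its Hessian in the orthonormal polar frame is

$$
-(\kappa-1)r^{\kappa-2}
\begin{bmatrix}\kappa(r-\cos\theta)&\sin\theta\\ \sin\theta&r-\cos\theta\end{bmatrix}.
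$$

This is negative semidefinite when $\sqrt\kappa\,(r-\cos\theta)\ge|\sin\theta|$, which is exactly the condition $\iota\zeta\in\Lambda_1$.

On $\Lambda_3$, $b$ is a positive multiple of $|\zeta-\omega|h(\alpha)$ with $h=\sin^\kappa$. The Hessian of this product has eigenvalues $0$ and $(h+h'')/|\zeta-\omega|$. By (16), $\cot^2\alpha\le1/\kappa$, so

$$
h+h''=(\kappa-1)\sin^{\kappa-2}\alpha\,(\kappa\cos^2\alpha-\sin^2\alpha)\le0.
$$

On any line segment in $\Lambda$, the function $b$ is therefore $C^1$, with nonpositive second derivative outside a finite set. Hence $b$ is concave.

*Bounds.* A concave function lies below its tangent planes, so $b\le\operatorname{Re}\zeta-c$. The lower bound is trivial on $\Lambda_1$. On $\Sigma$, (17) gives $b\ge|\zeta-\omega|\sin(\vartheta/2)$, whereas (18) gives $\operatorname{Re}\zeta-c\le|\zeta-\omega|\sin\vartheta$. The inequality $\sin\vartheta\le2\sin(\vartheta/2)$ finishes the proof. ∎

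## Appendix C: Proof of Lemma 3

For nonzero vectors $y,y'$ forming the angle $\theta\in[0,\pi]$, put

$$
\zeta(y,y'):=\frac{\|y'\|}{\|y\|}e^{\mathrm i\theta},\qquad B(y,y'):=\|y\|^{2q}\,b(\zeta(y,y')),
$$

where $B$ is defined whenever $\zeta(y,y')\in\Lambda$. Let $B(0,0):=0$. Since $\zeta(y',y)=\iota\zeta(y,y')$, (8) gives

$$
B(y,y')=B(y',y)=B(-y,-y'). \tag{19}
$$

For fixed $y\ne0$, the function $B$ is concave in $y'$. Indeed, $\operatorname{Re}\zeta(y,y')$ is linear in $y'$, and $\operatorname{Im}\zeta(y,y')$ is a seminorm of $y'$. The function $b$ is concave and even in the imaginary part, so it is nonincreasing in the absolute value of that part. The composition is therefore concave.

For $Z\in\mathcal K_m$, (1) says that $\zeta=\zeta(y,Zy)$ satisfies $\operatorname{Re}\zeta\ge m\max(1,|\zeta|^2)$. In particular $\zeta\in\Lambda$, because $p>1/m$. Lemma 2, applied to $\iota\zeta$ for the lower bound when $|\zeta|>1$, yields

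$$
\beta_0\|y\|^{2q}\le B(y,Zy)\le\beta_1\|y\|^{2q},\qquad \beta_0:=\frac{m-1/p}{2},\quad\beta_1:=\frac1m. \tag{20}
$$

Define

$$
V(Z,\tilde Z):=\frac p2(q\beta_1)^{p-1}\sup_{y,z\in\mathbb R^d}\Big\{2y^\top(Z-\tilde Z)z-B(y,Z^\top y)-B(z,\tilde Zz)\Big\}. \tag{21}
$$

As a supremum of convex functions, $V$ is convex. For every $\beta>0$ and every matrix $\Delta$,

$$
\sup_{y,z}\big\{2y^\top\Delta z-\beta\|y\|^{2q}-\beta\|z\|^{2q}\big\}
=2\sup_{t\ge0}\big(\|\Delta\|t-\beta t^q\big)=\frac2p(q\beta)^{1-p}\|\Delta\|^p.
$$

With (20) and $\beta_1/\beta_0=K>1$, this proves the bounds in (10). The same argument shows that $V$ is finite on $\mathcal K_{m'}\times\mathcal K_{m'}$ for $1/p<m'<m$, which is the required neighborhood.

Finally, in the supremum defining $V(Z^{-1},\tilde Z^{-1})$, replace $y$ by $Z^\top y$ and $z$ by $-\tilde Zz$. The bilinear term becomes

$$
-2y^\top Z(Z^{-1}-\tilde Z^{-1})\tilde Zz=2y^\top(Z-\tilde Z)z.
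$$

The two subtracted terms become $B(Z^\top y,y)$ and $B(-\tilde Zz,-z)$. By (19), we recover (21). ∎

## Appendix D: Proof of Theorem 1

Let $\mathbf Z$ and $\mathbf W$ be pairs in $\mathcal K_m\times\mathcal K_m$, and let inversion, $F_s$ and $F$ act on pairs componentwise. By (6), (10) and convexity,

$$
V\big(\mathbf Z+sF_s(\mathbf Z,\mathbf W)\big)=V\big((1-s)\mathbf Z^{-1}+s\mathbf W^{-1}\big)\le(1-s)V(\mathbf Z)+sV(\mathbf W).
$$

Let $g$ be a subgradient of $V$ at $\mathbf Z$. It follows that $\langle g,F_s(\mathbf Z,\mathbf W)\rangle\le V(\mathbf W)-V(\mathbf Z)$ for $s>0$, and by continuity for $s=0$. Integrating against $\mu$ gives

$$
\langle g,F(\mathbf Z,\mathbf W)\rangle\le V(\mathbf W)-V(\mathbf Z). \tag{22}
$$

By Lemma 1, the pairs $\mathbf Z_j:=(Z_j,\tilde Z_j)$ remain in $\mathcal K_m\times\mathcal K_m$, where $V$ is Lipschitz. Hence $v_j:=V(\mathbf Z_j)$ is a signal. Wherever $v_i$ and $\mathbf Z_i$ are both differentiable, $\dot v_i=\langle g,\dot{\mathbf Z}_i\rangle$ for every subgradient $g$ at $\mathbf Z_i$. Equations (4) and (22) therefore give $\mathcal Lv\le0$.

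On the data, $v\le K^px$ by (10). Fact 1 extends this inequality to all $t\ge0$, and the lower bound in (10) gives (11). ∎

## Appendix E: Proof of Theorem 2

(i) We use rotations in one fixed plane. Let $r:=\arccos m$, and give both targets the gain $1/2$. Let their angles be $r$ and $-r+\sigma e^{-mt}$, where $0\le\sigma\le r$. The angle of the estimate, started at zero, satisfies

$$
\dot\theta=\tfrac12\sin(r-\theta)+\tfrac12\sin(-r+\sigma e^{-mt}-\theta).
$$

For $\sigma=0$, the solution is zero. Its derivative $\varphi$ with respect to $\sigma$ at $\sigma=0$ solves $\dot\varphi=-m\varphi+\frac m2e^{-mt}$, so $\varphi(t)=\frac m2te^{-mt}$.

Compare the solutions with parameters $\sigma$ and $0$. The corresponding linear observer satisfies

$$
x(t)\le\frac{\sigma^p}{2}e^{-mpt}\int_0^te^{-(1-mp)s}ds.
$$

If (11) held, dividing by $\sigma$ and letting $\sigma\to0$ would give

$$
\frac{mt}{2}\le K\Big(\frac12\int_0^te^{-(1-mp)s}ds\Big)^{1/p}\qquad\forall t\ge0.
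$$

The right side is bounded if $p<1/m$, and of order $t^m$ if $p=1/m$. Both cases are contradictory for large $t$.

(ii) Identify complex numbers with $2\times2$ rotation-scaling matrices. Positive definiteness then means positive real part. Choose $\lambda$ with $\operatorname{Im}\lambda>0$ and $\operatorname{Im}f(\lambda)<0$. The target $-\mathrm i\lambda$ is positive definite. At $z=-\mathrm i$, the vector field $zf(-\mathrm i\lambda/z)$ is smooth and has real part $\operatorname{Im}f(\lambda)<0$. Solutions starting in the right half-plane close to $-\mathrm i$ therefore leave it. ∎

## Appendix F: Proof of Lemma 4

Consider one camera with static targets $Q_l$, gains $\nu_l$ and no delay. Its equilibria are the solutions of (12). By Lemma 1 and Theorem 1, its time-$t$ map sends $\mathcal K_m$ into itself with Lipschitz constant $Ke^{-t/p}$. For large $t$, this map has a unique fixed point. The maps for different times commute, so this point is an equilibrium.

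Any other equilibrium in $\mathcal P$ belongs to some $\mathcal K_{m'}$ with $m'\le m$, where the same uniqueness argument applies. If the targets are in $\mathcal P_G$, the equilibrium is the limit of a solution in the closed set $\mathcal P_G\cap\mathcal K_m$, and so belongs to it. The Lipschitz bound follows by applying (11) to two equilibria and letting $t\to\infty$.

For rotations, write $S:=\sum_l\nu_lQ_l=RP$, with $R$ orthogonal and $P$ symmetric positive definite. Then $R^\top S$ is symmetric, which is (12) at $Z=R$ for the stated coupling. If $Ry=\lambda y$ for a nonzero complex vector $y$, then $y^*Sy=\lambda\,y^*Py$, so $\operatorname{Re}\lambda>0$. Since $R$ is normal, it lies in $\mathcal P$, and thus $R=\mathcal M(Q)$. ∎

## Appendix G: Proof of Theorem 3

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $m$ and $d$. Let $\chi$ be the signal equal to one on cameras and zero on targets, so that $(\mathcal L\chi)_i=\sum_{l\in\mathcal O}a_{il}$. For a matrix signal $U$, put

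$$
\mathcal D(U)_i:=\sum_ja_{ij}\|U_j^\tau-U_i\|_F^2.
$$

Expanding the squares gives

$$
\mathcal L\|U\|_F^2=2\langle U,\mathcal LU\rangle-\mathcal D(U). \tag{23}
$$

We need two lemmas, both under the hypothesis $\bar T<\infty$.

**Lemma 5.**

(i) Suppose that $\mathcal Lu\le0$ for $t\ge t_0$, that $u\le0$ on the targets for $t\ge t_0-\bar\tau$, and that $u\le A$ on $[t_0-\bar\tau,t_0]$, where $A\ge0$. Then $u_i(t)\le A\bar T/(t-t_0)$ for $t>t_0$.

(ii) Let $\xi_l(t)$, $l\in\mathcal O$, be matrices bounded by $A$ and $\lambda$-Lipschitz in the Frobenius norm, with $\sum_l\nu_l\xi_l=0$. Let $X$ have zero data and satisfy

$$
(\mathcal LX)_i=\sum_{l\in\mathcal O}a_{il}\xi_l^\tau. \tag{24}
$$

Then $\|X_i(t)\|_F\le A\varepsilon(t)+\lambda\ell_i(t)$.

(iii) Let $U$ vanish on the targets, and let $A\ge1$. Suppose that, for all large $t$,

$$
\|U\|_F\le\eta\le\frac1{4A},\qquad \|\mathcal LU\|_F\le A\big(\mathcal D(U)+\mathcal L\chi\big).
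$$

Then there is a scalar signal $u$ with $0\le u\le5A\eta$ and $\mathcal Lu\ge\mathcal D(U)+\eta\mathcal L\chi$ for all large $t$.

*Proof.* Fix $t_1$. The signal $y:=t_1-t+\ell$ satisfies $\mathcal Ly=0$ and $y\ge t_1-t$. For (i), compare $u$ with $Ay/(t_1-t_0)$ by Fact 1 and evaluate at $t_1$.

For (ii), the camera components of $X$ form the response of the linear observer to the targets $\xi_l$. Subtract the response to the constant targets $\xi_l(t_1)$. Until $t_1$, the data of the difference have norm at most $\lambda(t_1-t)$. Pairing with unit matrices and comparing with $\lambda y$ gives

$$
\Big\|X_i(t_1)-\sum_lw_{il}(t_1)\xi_l(t_1)\Big\|_F\le\lambda\ell_i(t_1).
$$

The sum has norm at most $A\varepsilon(t_1)$, since $\sum_l\nu_l\xi_l=0$.

For (iii), (23) gives $\mathcal L\|U\|_F^2\le2A\eta\mathcal L\chi-\mathcal D(U)/2$. Take $u:=5A\eta\chi-2\|U\|_F^2$. ∎

The *residual* of a matrix signal $Y$ is

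$$
\mathcal R(Y)_i:=\dot Y_i-\sum_ja_{ij}F(Y_i,Y_j^\tau).
$$

**Lemma 6.** Let $Y$ and $\tilde Y$ take values in $\mathcal K_{m/2}$ and agree on the targets. Let $u$ be a scalar signal with

$$
0\le u\le\eta,\qquad\|\mathcal R(Y)\|+\|\mathcal R(\tilde Y)\|\le\mathcal Lu.
$$

(i) If these conditions hold until $t_1$ and all data of $Y$ and $\tilde Y$ agree, then $\|Y_i-\tilde Y_i\|\le C\eta$ until $t_1$.

(ii) If they hold for all large $t$, then $\limsup_{t\to\infty}\|Y_i-\tilde Y_i\|\le C\eta$.

*Proof.* Take $V$ from Lemma 3 for the set $\mathcal K_{m/4}$ and $p=5/m$. Put $v_j:=V(Y_j,\tilde Y_j)$ and $\Delta:=\|Y_i-\tilde Y_i\|$. Let $g$ be a subgradient at $(Y_i,\tilde Y_i)$.

A step of length $h$ in the direction of $g$ remains in $\mathcal K_{m/4}\times\mathcal K_{m/4}$ if $h$ is below a constant. Hence (10) gives $h\|g\|_F\le C(\Delta+h)^p$. Take $h$ to be a small fixed multiple of $\Delta$, or let $h\to0$ if $\Delta=0$. This yields $\|g\|_F\le C\Delta^{p-1}$. By (22),

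$$
\mathcal Lv\le Cv^{1-1/p}\mathcal Lu.
$$

For (i), let $M$ be the maximum of $v$ until $t_1$. Fact 1 gives $v\le CM^{1-1/p}u$, so $M^{1/p}\le C\eta$.

For (ii), let $M:=\limsup_{t\to\infty}\max_iv_i$, which is finite, and let $M'>M$. Apply Lemma 5(i) to $v-C(M')^{1-1/p}u$ with $t_0$ large. We get $M\le C(M')^{1-1/p}\eta$. Letting $M'\downarrow M$ again gives $M^{1/p}\le C\eta$. Both claims now follow from (10). ∎

*Step 1: the estimates remain near the targets.* Put $Y_j:=\Gamma^{-1}Z_j$. Equation (4) becomes

$$
\dot Y_i=-\Gamma^{-1}\dot\Gamma\,Y_i+\sum_ja_{ij}F\big(Y_i,\ \Gamma(t)^{-1}\Gamma(t-\tau_{ij})Y_j^\tau\big). \tag{25}
$$

For $c_0\le1$ and $0\le s\le\bar\tau$, we have $\|\Gamma(t)^{-1}\Gamma(t-s)-I\|\le e^{\bar vs}-1\le2\bar vs$. If $c_0$ is small, the arguments of $F$ in (25) thus lie in $\mathcal K_{m/4}$ as long as $Y$ lies in $\mathcal K_{m/2}$. The Lipschitz bound and (13) give

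$$
\|\mathcal R(Y)\|\le C\bar v\,\mathcal L\ell. \tag{26}
$$

Let $\hat Y$ solve (4) with the data of $Y$. It stays in $\mathcal K_m$ by Lemma 1. Until $Y$ reaches the boundary of $\mathcal K_{m/2}$, Lemma 6(i) gives

$$
\|Y_i-\hat Y_i\|\le C\bar v\bar T\le Cc_0. \tag{27}
$$

For small $c_0$, the boundary is therefore never reached, and the solution is global. While the solution is in $G$, both arguments of $F$ in (25) are connected to the data within $G\cap\mathcal P$. They thus lie in $\mathcal P_G$, and the tangency argument of Appendix A keeps the solution in $G$.

*Step 2: the upper bound.* The targets $Y_l$ are $C\bar v$-Lipschitz. By Lemma 4, so are $Y^*:=\Gamma^{-1}Z^*$ and $\xi_l:=F(Y^*,Y_l)$. Moreover, $\|\xi_l\|_F\le C$ and $\sum_l\nu_l\xi_l=0$. Let $X$ be given by (24).

By Lemma 5(ii), there is a constant $C_1$, depending only on $m$ and $d$, such that every $\eta>C_1(\varepsilon+\bar vT)$ satisfies

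$$
\|X\|_F\le\eta,\qquad\bar v\ell\le\eta\qquad\text{for all large }t.
$$

We claim that $\limsup\|Y_i-Y^*\|\le C\eta$. Since $\mathcal K_{m/2}$ is bounded, we may assume that $\eta$ is below any fixed constant depending only on $m$ and $d$.

Define $\tilde Y_i:=Y^*+X_i$ on cameras and $\tilde Y_l:=Y_l$ on targets. For large $t$, this signal lies in $\mathcal K_{m/2}$. Using (7), the Lipschitz bound on $F$ and $\|Y^*(t-s)-Y^*(t)\|\le C\bar vs$, we obtain

$$
\begin{aligned}
F(\tilde Y_i,\tilde Y_j^\tau)&=X_j^\tau-X_i+O\big(\|X_j^\tau-X_i\|^2+\bar v\tau_{ij}\big),&&j\in\mathcal V,\\
F(\tilde Y_i,Y_l^\tau)&=\xi_l^\tau-X_i+O\big(\eta+\bar v\tau_{il}\big),&&l\in\mathcal O.
\end{aligned}
$$

By (24), the leading terms, weighted by the gains, sum to $\dot X_i$. Since $\|\dot Y^*\|\le C\bar v$, it follows that

$$
\|\mathcal R(\tilde Y)\|\le C\big(\bar v\mathcal L\ell+\mathcal D(X)+\eta\mathcal L\chi\big). \tag{28}
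$$

We also have $\|\mathcal LX\|_F\le C\mathcal L\chi$, so Lemma 5(iii) applies to $X$ and provides a signal $u$. By (26) and (28), Lemma 6(ii) applies with the signal $C(\bar v\ell+u)$, which is eventually at most $C\eta$. Hence $\limsup\|Y_i-\tilde Y_i\|\le C\eta$, and the claim follows.

Finally, $\|(Z^*)^{-1}Z_i-I\|\le\|Y_i-Y^*\|/m$. Letting $\eta\downarrow C_1(\varepsilon+\bar vT)$ proves the upper bound in (15).

*Step 3: the lower bound by $\varepsilon$.* Lemma 5(i) implies $\sum_lw_{il}(t)\to1$. Since $\mathcal O$ has finitely many subsets, some $\mathcal S\subseteq\mathcal O$ satisfies

$$
\limsup_{t\to\infty}\max_i\Big|\sum_{l\in\mathcal S}(w_{il}(t)-\nu_l)\Big|=\varepsilon/2.
$$

Choose $\Xi\in\mathfrak g$ with $\|\Xi\|=1$. Let the targets in $\mathcal S$ equal $e^{\sigma\Xi}$, and let $\Gamma$ and all other data equal $I$. Then $\xi_l$ equals $\xi_+:=F(Z^*,e^{\sigma\Xi})$ on $\mathcal S$ and $\xi_-:=F(Z^*,I)$ elsewhere. Lemma 4 and (7) give $\xi_+-\xi_-=\sigma\Xi+O(\sigma^2)$.

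Fix $\sigma>0$, depending only on $m$ and $d$, such that Assumption 2 holds and $\|\xi_+-\xi_-\|\ge\sigma/2$. The signal $X$ of (24) satisfies

$$
X_i=\sum_{l\in\mathcal S}(w_{il}-\nu_l)(\xi_+-\xi_-)+o(1),\qquad\text{so}\qquad\limsup_{t\to\infty}\max_i\|X_i\|\ge\sigma\varepsilon/4.
$$

Put $U_i:=Z_i-Z^*$ on cameras and $U_l:=0$ on targets. Let $\eta>\limsup\max_i\|U_i\|_F$. We show that $\varepsilon\le C\eta$. Since $\varepsilon\le2$, we may assume that $\eta$ is small. For large $t$, (7) and the Lipschitz bound give

$$
\|\mathcal L(U-X)\|_F\le C\big(\mathcal D(U)+\eta\mathcal L\chi\big).
$$

As $\|\mathcal LX\|_F\le C\mathcal L\chi$, Lemma 5(iii) applies to $U$. It provides $u$ with $0\le u\le C\eta$ and $\|\mathcal L(U-X)\|_F\le C\mathcal Lu$. Apply Lemma 5(i) to $\langle N,U-X\rangle-Cu$ for matrices $N$ with $\|N\|_F=1$. We obtain $\limsup\|U_i-X_i\|_F\le C\eta$, and hence $\varepsilon\le C\eta$. Letting $\eta$ decrease gives $\varepsilon\le C\mathcal E$.

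*Step 4: the lower bound by $\bar vT$.* Let all data equal $\Gamma(t):=e^{\bar vt\Xi}$. Then $Z^*=\Gamma$ and $\hat Y=I$. The signal $U:=Y-I$ has zero data, and $\|U\|\le Cc_0$ by (27). Expanding (25) with (7) and $\bar v\bar\tau\le c_0$ gives

$$
\mathcal LU=-\bar v(\mathcal L\ell)\,\Xi+O\big(\mathcal D(U)+c_0\bar v\mathcal L\ell\big).
$$

For $A>0$, put $\psi:=-\langle\Xi,U\rangle-A\|U\|_F^2$. By (23) and $\|\Xi\|_F\ge1$, there is a constant $C_2$, depending only on $m$ and $d$, such that

$$
\mathcal L\psi\ge\big(1-C_2(1+A)c_0\big)\bar v\mathcal L\ell+\big(A(1-C_2c_0)-C_2\big)\mathcal D(U).
$$

Take $A=2C_2$, and decrease $c_0$ until $C_2(1+A)c_0\le1/2$. Then $\mathcal L\psi\ge\bar v\mathcal L\ell/2$, and Fact 1 yields

$$
\bar v\ell_i/2\le\psi_i\le d\,\|U_i\|.
$$

Thus $\bar vT\le2d\,\mathcal E$. Together with Step 3, this proves the lower bound in (15). ∎

## Appendix H: Proofs of Corollaries 1 and 2

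For constant gains and delays, Fact 1 applied to time shifts shows that $w_{il}(t)$ and $\ell_i(t)$ are nondecreasing. When $\bar T<\infty$, they converge to solutions of the stationary equations. We denote the limits by $w_{il}$ and $\ell_i$, and index each target by its camera.

For Corollary 1, we have $\mathcal L(T_0\chi)=1+k_s\delta\tau\ge\mathcal L\ell$. Hence $T\le\bar T\le T_0$. The stationary weights are

$$
(w_{il})=k_e(k_eI+k_sL)^{-1}=\int_0^\infty k_ee^{-k_et}e^{-k_sLt}\,dt.
$$

Subtracting $1/n$ from each entry gives $\varepsilon\le\Theta k_e/k_s$. Theorem 3 now applies.

For Corollary 2, the case $\varepsilon>1/2$ follows directly from (15). Suppose that $\varepsilon\le1/2$, and choose a camera $i$ minimizing $\ell_i$. Let $a^o$ be its target gain and $a^c$ the sum of its link gains. The stationary form of (13) gives

$$
a^oT\ge a^o\ell_i\ge1+a^c\tau.
$$

In particular, $a^o>0$. Each row of $(w_{jl})$ sums to one, so all its entries are within $\varepsilon/2$ of $1/n$. The stationary equation for $w_{ii}$ then gives

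$$
\frac{a^o}{4}\le a^o(1-w_{ii})=\sum_{j\in\mathcal V}a_{ij}(w_{ii}-w_{ji})\le a^c\varepsilon.
$$

These two inequalities imply $\varepsilon T\ge\tau/4$. Therefore $\varepsilon+\bar vT\ge2\sqrt{\varepsilon\bar vT}\ge\sqrt{\bar v\tau}$, and (15) completes the proof. ∎
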